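\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Critical Dimension for Forgetting in Costly Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In costly Bayesian inference, each observation is followed by a compromise between Bayes' rule and a cost of holding the resulting belief. When the cost is the negative entropy, the subject forgets. We ask whether this is an inevitable consequence of paying for precision. We consider i.i.d.\ observations with finitely many values, a regular model with $d$ parameters, and costs that integrate a smooth, strictly convex function of the belief density, at least as curved near zero as the entropy. A linear term, such as an unpredictability cost, may be added. For every such cost, beliefs fluctuate forever, and the past is forgotten exponentially fast exactly when the strength of the cost exceeds a critical value. For a well-specified model with no linear term, this value depends sharply on the dimension. If $d\le2$, it is zero for every cost in the class. If $d\ge3$, it is positive whenever the marginal cost saturates as a power with exponent above $2/d$. A sufficiently weak cost then leaves the exact posterior of \emph{all} the data as a component of the belief, with an expected weight close to one at all times. The same critical dimension governs Bayesian observers who wrongly believe in change points.
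\end{abstract}

\section{Introduction}

People who predict a random sequence give too much weight to its recent terms, even when the source of the sequence never changes. Their predictions are commonly described by counts that decay exponentially \cite{Yu,Meyniel}. One explanation is that they believe the source to be changing \cite{Yu}. Prat-Carrabin, Meyniel, Tsodyks and Azeredo da Silveira \cite{source} offered another: beliefs are costly, and after each observation the subject gives up some closeness to the Bayesian posterior in return for a lower cost. They solved two examples for a coin. A \emph{precision cost}, the negative entropy of the belief, produces decaying counts and endless fluctuations. An \emph{unpredictability cost}, which is linear in the belief, preserves every observation but distorts the estimate. Models of both kinds have since been fitted to human predictions \cite{eLife}.

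These examples leave open whether costly precision \emph{explains} forgetting. The entropy happens to turn the update into raising the posterior to a power, an old device for discounting data \cite{Smith}. It also puts an infinite price on certainty. Since the cost borne by the brain is unknown, one would like to know what happens for other costs, and above all for those under which certainty is affordable. Is a weak cost a small correction to Bayesian learning, or does it eventually erase whatever has been learned?

Existing theory does not, to our knowledge, settle this. Variational accounts of non-Bayesian updating describe a single step \cite{Strzalecki}. Long-run results are available for Bayesians with a wrong model \cite{Berk} and for subjects who average the prior with the posterior \cite{Bervoets}. The costly update is an instance of composite mirror descent \cite{Duchi}, but its step size is fixed, and regret bounds do not say what it remembers.

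Here we address the question for a broad class of convex costs, for which no closed form is available. The answer depends on a quantity that the study of a coin holds fixed: the number of unknown parameters. Take a well-specified model with no unpredictability cost. With one or two parameters, every cost in the class causes exponential forgetting, however weak it is. With three or more, a weak cost that saturates fast enough gives rise to a behavior found in neither example of Ref.~\cite{source}. The subject keeps the full Bayesian posterior as the main part of her belief, and the rest of her belief follows the recent observations.

\section{Results}

\subsection{Costly inference with a general precision cost}

The observations $x_1,x_2,\dots$ are i.i.d.\ on a finite set $\mathcal X$, each element of which has positive probability. The subject describes them by a likelihood $L(x|\theta)$, where $\theta$ ranges over a bounded open set $\Theta\subset\mathbb R^d$, $d\ge1$. Integrals, densities and volumes $|\cdot|$ refer to the uniform probability measure on $\Theta$. As in Ref.~\cite{source}, she starts from $P_0=1$. At trial $N$ she forms the posterior $Q_N\propto P_{N-1}L(x_N|\cdot)$ and adopts the density $P_N$ that minimizes
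\begin{equation}\label{eq:loss}
D_{KL}(P\,\|\,Q_N)+\lambda\int\varphi(P(\theta))\,\D\theta+\int V(\theta)P(\theta)\,\D\theta .
\end{equation}
The precision cost of Ref.~\cite{source} corresponds to $\varphi(u)=u\ln u$. Its unpredictability cost corresponds to $V$ proportional to the entropy of $L(\cdot|\theta)$. Unless stated otherwise, $\lambda>0$.

We assume throughout that the cost is \emph{admissible}:
\begin{equation}\label{eq:adm}
\varphi\in C^2(0,\infty),\qquad \varphi''>0,\qquad \liminf_{u\to0}u\varphi''(u)>0 .
\end{equation}
The value $\varphi(0)$ is defined as a limit and may be infinite. The last condition ensures that no hypothesis is abandoned for good. We call the cost \emph{saturating} if $\varphi'$ is bounded above. Adding a linear function to $\varphi$ does not affect the update, so in that case we set $\varphi'(\infty)=0$. In all cases we write
\[
\psi=-\varphi' .
\]
Thus $\psi$ decreases to $0$ if the cost is saturating, and to $-\infty$ if it is not.

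We also assume throughout that the model is \emph{regular}, in the following sense.
\begin{itemize}
\item The functions $L(x|\cdot)$ and $V$ are $C^2$ on $\Theta$ and continuous on its closure, and $L>0$ on $\Theta$.
\item For some $c,\varepsilon>0$, we have $\max_x|L(x|\theta)-L(x|\theta')|\ge c|\theta-\theta'|$ for all $\theta,\theta'$, and $\int L(x|\theta)^{-\varepsilon}\D\theta<\infty$ for all $x$.
\item The function $V(\theta)-\E\ln L(x_1|\theta)$ attains its infimum at some $\theta_*\in\Theta$.
\end{itemize}
The main example is a die with $d+1$ faces, with $\Theta$ the open simplex and with an unpredictability cost of any strength. For $d=1$ this is the coin. We speak of the \emph{undistorted case} when $V=0$ and the observations have law $L(\cdot|\theta_*)$.

\subsection{A sharp threshold for forgetting}

Let $P_{s,N}$ be the belief of a second subject, who starts from the uniform prior after trial $s$ and sees only $x_{s+1},\dots,x_N$. We say that the subject \emph{forgets exponentially} if there are $c,C>0$ such that
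\begin{equation}\label{eq:forget}
\E\,\|P_N-P_{N-k,N}\|_1\le Ce^{-ck}\qquad\text{for all }N\ge k\ge0 .
\end{equation}
This property gives a steady state. Extend the observations to negative times. Then $P_{N-k,N}$ converges almost surely in $L^1$ as $k\to\infty$, the limits form a stationary ergodic sequence, and $P_N$ approaches that sequence exponentially fast in mean.

\begin{theorem}\label{th:threshold}
For every regular model and admissible $\varphi$ there is a number $\lambda_c\in[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_c$, the subject forgets exponentially.
\item[(b)] If $0<\lambda\le\lambda_c$, she does not. Moreover, for every $M$,
\begin{equation}\label{eq:logN}
\E\,\#\{n\le N:\ P_n(\theta_*)\le M\}=O(\ln N).
\end{equation}
\item[(c)] There is a bounded continuous function $S$ on $\Theta$ such that, for every $\lambda>0$, the sequence $\int SP_N$ almost surely fails to converge. For the coin one can take $S(\theta)=\theta$.
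\end{enumerate}
\end{theorem}

Variability is therefore always present. At or below the threshold it coexists with a peak at $\theta_*$, which exceeds any given height on all but logarithmically many trials, on average. It remains to find out when this second phase exists, that is, when $\lambda_c>0$.

\subsection{Inference of few parameters: forgetting at every strength}

Define the evidence that an observation provides for $\theta$ against $\theta_*$, net of the linear cost, by
\begin{equation}\label{eq:X}
X_n(\theta)=\ln\frac{L(x_n|\theta)}{L(x_n|\theta_*)}-V(\theta)+V(\theta_*).
\end{equation}
Its mean is at most zero. The rarity of misleading evidence is measured by
\begin{equation}\label{eq:kappa}
\kappa=\sup\big\{\gamma\ge0:\ \E e^{\gamma X_1(\theta)}\le1\text{ for all }\theta\in\Theta\big\}\in[0,\infty].
\end{equation}
The set in braces is an interval, by convexity. Its endpoint is the critical rate in the `central condition' of learning theory \cite{vanErven}. In the undistorted case $\E e^{X_1(\theta)}=1$ for all $\theta$, so that $\kappa=1$.

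\begin{theorem}\label{th:forget}
For a regular model and an admissible cost, $\lambda_c=0$ in each of the following situations:
\begin{enumerate}
\item[(a)] the undistorted case with $d\le2$;
\item[(b)] $\kappa<2/d$;
\item[(c)] the cost is not saturating, or it is saturating and $\int_1^\infty\psi(u)^{d/2}\,\D u=\infty$.
\end{enumerate}
\end{theorem}

Part (c) expresses the expected mechanism: if precision stays expensive, the subject does not buy it. Parts (a) and (b) make no assumption on the cost beyond admissibility, and they have a different origin. Informally, among $N$ trials there is a short stretch that favors a wrong parameter by a factor of roughly $N^{1/\kappa}$. The cost keeps wrong parameters alive, so such a stretch can draw the belief toward them. When the stretch ends, the cost reseeds the neighborhood of $\theta_*$. This new part of the belief must learn $\theta_*$ afresh, and so pays the Occam factor $N^{-d/2}$ \cite{Clarke}. If $1/\kappa>d/2$, it nevertheless outgrows the old part. In the undistorted case the two factors balance at $d=2$, and the proof shows that forgetting prevails there too.

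\begin{corollary}\label{cor:coin}
For a coin with any bias $p\in(0,1)$ and an unpredictability cost of any strength, every admissible $\varphi$ produces exponential forgetting for every $\lambda>0$.
\end{corollary}

Under an unpredictability cost alone, Ref.~\cite{source} found convergence for a biased coin and, for a fair coin and a strong cost, beliefs whose lifetimes are comparable to the whole experiment. Any admissible precision cost replaces both behaviors, in the long run, by a fluctuating steady state.

\subsection{Inference of many parameters: survival of the Bayesian posterior}

Let $\Pi_N\propto\exp(X_1+\dots+X_N)$ be the belief obtained with $\lambda=0$. If $V=0$, it is the exact Bayesian posterior given all $N$ observations.

\begin{theorem}\label{th:retain}
Take a regular model with $\kappa>2/d$, and an admissible saturating cost with $\psi(u)=O(u^{-\alpha})$ as $u\to\infty$, where $\alpha>2/d$. Then $\lambda_c>0$. Moreover, there are random weights $w_N\in(0,1]$ and random probability densities $\tilde P_N$ such that
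\begin{equation}\label{eq:mixture}
P_N=w_N\Pi_N+(1-w_N)\tilde P_N,\qquad \lim_{\lambda\to0}\ \sup_{N}\ \E\, w_N^{-\gamma}=1
\end{equation}
whenever $2/d<\gamma<\min(\alpha,\kappa)$. In particular, $\sup_N\E\|P_N-\Pi_N\|_1\to0$ as $\lambda\to0$.
\end{theorem}

The cost acts at every trial, yet its effect on the belief stays small for all time. The two preceding theorems determine the phase diagram for power laws.

\begin{corollary}\label{cor:power}
In the undistorted case, for an admissible saturating cost with $\psi(u)\asymp u^{-\alpha}$ as $u\to\infty$,
\[
\lambda_c>0\quad\Longleftrightarrow\quad d\ge3\ \text{ and }\ \alpha d>2 .
\]
\end{corollary}

Table~\ref{tab} gives examples. The requirement $d\ge3$ is due to sampling noise. If each $X_n$ is replaced by its mean, in the undistorted case, the proof of Eq.~(\ref{eq:mixture}) needs only $\alpha d>2$ (see Methods). For the coin with $\varphi(u)=u^{-2}$ and small $\lambda$, the averaged dynamics thus keeps its entire past, whereas the actual subject forgets.

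\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Cost & $\varphi(u)$ & $\psi(u)$ & $\lambda_c>0$ exactly when\\
\hline
Shannon & $u\ln u$ & $-1-\ln u$ & never\\
Tsallis, $0<q<1$ & $-u^q$ & $qu^{q-1}$ & $d>2/(1-q)$\\
Hellinger & $-\sqrt u$ & $1/(2\sqrt u)$ & $d\ge5$\\
Reverse Kullback--Leibler & $-\ln u$ & $1/u$ & $d\ge3$\\
Jensen--Shannon & $u\ln u-(1+u)\ln(1+u)$ & $\ln(1+1/u)$ & $d\ge3$\\
Inverse power, $q>0$ & $u^{-q}$ & $qu^{-q-1}$ & $d\ge3$\\
\hline
\end{tabular}
\caption{\textbf{Dimensions in which a weak cost spares the Bayesian posterior}, in the undistorted case.}
\label{tab}
\end{table}

\subsection{The case of a belief in change points}

The same arguments apply to the main rival of the costly model. Consider an exact Bayesian with a uniform prior, who believes that after each trial $\theta$ is redrawn uniformly with probability $h\in(0,1)$ \cite{Yu,Adams}. She gives prior probability $(1-h)^N$ to the event that no redraw follows any of the first $N$ trials. Let $w_N$ be her posterior probability of this event given $x_1,\dots,x_N$.

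\begin{corollary}\label{cor:change}
Take a regular model in the undistorted case, so that no change ever occurs. If $d\le2$, then for every $h$, $w_N\to0$ exponentially fast almost surely. If $d\ge3$, then $\inf_N\E w_N\to1$ as $h\to0$.
\end{corollary}

\section{Discussion}

\subsection{Summary}

Within the admissible class, costly precision always produces variability, but it does not always produce exponential forgetting. Two exponents decide the effect of a weak cost. The first, $\alpha$, describes how fast the marginal price of precision saturates. The second, $\kappa$, describes how rare misleading evidence is. For power laws, the cost-free belief survives if $d\min(\alpha,\kappa)>2$, and the past is lost if $d\min(\alpha,\kappa)<2$. In the undistorted case the boundary belongs to the forgetting side.

Some questions remain open. We have not decided the boundary $\kappa d=2$ outside the undistorted case. Nor have we decided, when $\kappa d>2$, the costs for which $\psi^{d/2}$ is integrable at infinity without the power bound of Theorem~\ref{th:retain}. The Bayesian component is controlled for small $\lambda$; up to $\lambda_c$ we have proved only Theorem~\ref{th:threshold}(b). Dependent observations, non-local costs, and costs such as $\varphi(u)=u^2$ that violate Eq.~(\ref{eq:adm}) are not covered.

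\subsection{Costly inference vs.\ a changing world}

A belief in change is usually regarded as a sufficient reason to discount old data. Corollary~\ref{cor:change} shows that, in a static world, the force of this reason depends on the dimension. With three or more parameters and a small hazard rate, the observer is on average nearly sure that nothing has ever changed, although this event has exponentially small prior probability. The critical dimension is thus common to the two accounts. It arises because both keep some weight on every hypothesis.

\subsection{Costly inference vs.\ condensation and pinning}

A peak that coexists with a diffuse background recalls the condensation in Kingman's model of selection and mutation \cite{Kingman}. There, an integral test decides whether a finite fraction of a population collects at maximal fitness, and Theorem~\ref{th:forget}(c) is a test of the same kind. Yuan \cite{Yuan} studied that model with random mutation rates. Here the randomness lies in the fitness landscape, which is the likelihood, and it rules out the peak in low dimension whatever the admissible cost.

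Our proofs borrow from the theory of disordered polymers: rare stretches for lower bounds \cite{Bodineau}, fractional moments for upper bounds \cite{Derrida}, and superadditivity. The estimate in Eq.~(\ref{eq:logN}) parallels the logarithmic bound on visits in Ref.~\cite{Giacomin}. We also use projective contraction, as in the theory of filter stability \cite{Atar}. These methods were designed for linear recursions. They apply here because the costly update, though nonlinear and implicit, becomes order-preserving and homogeneous once the belief is given a suitable total mass.

\subsection{Costly inference and experiments}

By Corollary~\ref{cor:coin}, the mere presence of forgetting in a subject who estimates the bias of a coin says nothing about which admissible cost she bears. The costs differ qualitatively only in tasks with more unknowns, such as a die with at least four faces. Even there, fluctuating responses do not demonstrate a loss of memory, by Theorem~\ref{th:threshold}(c). The distinguishing prediction concerns the shape of the belief: a component that keeps narrowing throughout the experiment. Our results give no useful estimate of the memory time as $\lambda\to0$, which would be needed to design such a test.

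\section{Methods}

Positive constants $c,C$ may change from line to line. They may depend on the model, the law of the observations, $\varphi$ and $\lambda$, but not on time or on the observed sequence. We write $X_{s,t}=\sum_{s<n\le t}X_n$ and $m(\theta)=\min_xL(x|\theta)$. Regularity gives
\begin{equation}\label{eq:reg}
c\,m\le e^{X_n}\le C,\qquad |\{m<y\}|\le Cy^\varepsilon .
\end{equation}
We fix a closed ball $G_0\subset\Theta$ centered at $\theta_*$.

\subsection{Unnormalized beliefs and their growth rate}

The function $\Phi(u)=\ln u-\lambda\psi(u)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $g$ be the inverse of $e^\Phi$. For a bounded positive function $R$ on $\Theta$, let $Z$ be the unique solution of $\int g(R/Z)=1$, and put
\[
\mathcal TR=Z\,g(R/Z)=R\,e^{\lambda\psi(g(R/Z))}.
\]
A \emph{trajectory} is a sequence $R_n=\mathcal T(e^{X_n}R_{n-1})$. We write $Z_n=\int R_n$ and $P_n=R_n/Z_n$, so that
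\begin{equation}\label{eq:rec}
R_n=R_{n-1}\,e^{X_n+\lambda\psi(P_n)},\qquad \Phi(P_n)=\ln R_{n-1}+X_n-\ln Z_n .
\end{equation}

\begin{lemma}\label{lem:basic}
(i) The map $\mathcal T$ is homogeneous of degree one and order-preserving. For a saturating cost it is also increasing in $\lambda$.

(ii) Along any trajectory, $Z_n/Z_{n-1}\le C$ and $P_n\ge\min(P_{n-1},f)$, where $f=c\,m^A\le1$ for suitable $c,A>0$. The same floor $f$ can be used for all $\lambda$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) Homogeneity is clear. Increasing $R$ increases $Z$. The expression $Zg(R/Z)$ increases with $R$ at fixed $Z$, and its second form shows that it increases with $Z$ at fixed $R$. If $\psi>0$, then $g$ increases with $\lambda$, and so do $Z$ and $\mathcal TR$.

(ii) Put $z_n=Z_n/Z_{n-1}$ and integrate $z_nP_ne^{-\lambda\psi(P_n)}=P_{n-1}e^{X_n}$. The set $\{P_n\ge1/2\}$ carries at least half of the mass of $P_n$, so $z_n\le2Ce^{\lambda\psi(1/2)}$. At a point where $P_n<P_{n-1}$, we get $e^{\lambda\psi(P_n)}<z_ne^{-X_n}\le C/m$. By Eq.~(\ref{eq:adm}), $\psi(u)\ge\psi(1)+c\ln(1/u)$ for $u\le1$. Hence $P_n\ge c\,m^A$ at that point.
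\end{proof}

The trajectory with $R_0=1$ gives the subject's beliefs. Indeed, Eq.~(\ref{eq:rec}) says that $P_n(\theta)$ minimizes, at each $\theta$, the strictly convex integrand of Eq.~(\ref{eq:loss}) plus a Lagrange term. The minimum is finite because the uniform density has finite loss, by $P_{n-1}\ge f$ and Eq.~(\ref{eq:reg}). This also selects a continuous version of $P_n$.

Below, all trajectories start from $1$ or from $f$, so that $P_n\ge f$ always. Let $Z_{s,t}$ be the mass at time $t$ of the trajectory started from $f$ at time $s$. It depends only on $x_{s+1},\dots,x_t$. Since $R_s\ge Z_sf$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:super}
Z_t\ge Z_sZ_{s,t},\qquad\text{in particular}\qquad Z_{r,t}\ge Z_{r,s}Z_{s,t}\quad(r<s<t).
\end{equation}
As $\mathcal X$ is finite, $Z_{n-1,n}\ge c$. With Eq.~(\ref{eq:rec}) we obtain
\begin{equation}\label{eq:step}
c\le Z_n/Z_{n-1}\le C,\qquad P_n\le\max(1,CP_{n-1}).
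\end{equation}
By superadditivity there is a finite \emph{growth rate}
\begin{equation}\label{eq:Lambda}
\Lambda=\lim_{n\to\infty}\frac1n\,\E\ln Z_{0,n}=\sup_{n\ge1}\frac1n\,\E\ln Z_{0,n}.
\end{equation}

We need two facts about the evidence. First,
\begin{equation}\label{eq:ulln}
n^{-1}\sup_\theta X_{0,n}(\theta)\to0\quad\text{almost surely and in mean.}
\end{equation}
Indeed, this quantity is a bounded convex function of the empirical frequencies. It vanishes at the true frequencies, and it is continuous there because they lie in the interior of the simplex. Second, for every sequence of observations and every $n\ge1$,
\begin{equation}\label{eq:occam}
\int_{G_0}e^{X_{s,s+n}}\ge c\,n^{-d/2}.
\end{equation}
To see this, shrink $G_0$ by the factor $n^{-1/2}$. The function $X_{s,s+n}$ vanishes at the center, its linear part averages to zero, and its Hessian is $O(n)$. Its average over the small ball is therefore at least $-C$, and Jensen's inequality applies.

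For a saturating cost, Eqs.~(\ref{eq:rec}) and (\ref{eq:occam}) yield
\begin{equation}\label{eq:lower}
Z_{s,t}\ge\int fe^{X_{s,t}}\ge c\,(t-s)^{-d/2},
\end{equation}
and so $\Lambda\ge0$.

\subsection{Comparison of two subjects}

Take two trajectories $R_n,R'_n$ driven by the same observations, and put $v_n=\ln(R_n/R_n')$ and $\zeta_n=\ln(Z_n/Z'_n)$. Given a set $G$ with $G_0\subset G\subset\Theta$, let $J_n$ be the smallest closed interval containing $v_n(G)$ and $\zeta_n$, and let $\ell_n$ be its length.

\begin{lemma}\label{lem:compare}
Suppose that $P_n$ and $P'_n$ each give mass at most $\delta$ to $\Theta\setminus G$. Then $J_n$ lies in the closed $C\delta$-neighborhood of $J_{n-1}$, and $\ell_n\le\ell_{n-1}+C\delta$, with $C$ independent of $G$. If also $P_n,P'_n\le M$ on $\Theta$, then $\ell_n\le a_M(\ell_{n-1}+C\delta)$ for a constant $a_M<1$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:rec}), $v_{n-1}-\zeta_n=\Phi(P_n)-\Phi(P'_n)$, whereas $v_n-\zeta_n=\ln P_n-\ln P'_n$. The mean value theorem gives, at each $\theta$,
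\[
v_n-\zeta_n=\frac{v_{n-1}-\zeta_n}{1+\lambda u\varphi''(u)}
\]
for some $u$ between $P_n(\theta)$ and $P'_n(\theta)$. Set $a_M^{-1}=1+\lambda\inf_{u\le M}u\varphi''(u)>1$. All the claims follow if $\zeta_n$ is within $C\delta$ of $J_{n-1}$.

Suppose that $\zeta_n\notin J_{n-1}$. Then $P_n-P'_n$ has constant sign on $G$, so $\int_G|P_n-P'_n|\le\delta$. On at least half of $G_0$, both densities lie in the fixed interval $[\min_{G_0}f,\,4/|G_0|]$, on which $\Phi$ is Lipschitz. At some point of this half, $|P_n-P'_n|\le2\delta/|G_0|$. There $|v_{n-1}-\zeta_n|\le C\delta$.
\end{proof}

\subsection{Forgetting from the growth rate}

\begin{lemma}\label{lem:forget}
If the cost is not saturating, or if it is saturating and $\Lambda>0$, then Eq.~(\ref{eq:forget}) holds.
\end{lemma}

\begin{proof}
In both cases there is $M\ge1$ with $\lambda\psi(M)<\Lambda$. By Eqs.~(\ref{eq:Lambda}) and (\ref{eq:ulln}), we can fix $T$ so that the bounded variable
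\[
W_s=\sup_\theta X_{s,s+T}(\theta)+\lambda\psi(M)T-\ln Z_{s,s+T}
\]
has mean $-\mu<0$. If $P_n(\theta)>M$ for all $n\in(s,s+T]$, Eqs.~(\ref{eq:rec}) and (\ref{eq:super}) give $P_{s+T}(\theta)\le P_s(\theta)e^{W_s}$. Otherwise Eq.~(\ref{eq:step}) gives $P_{s+T}(\theta)\le M_1:=MC^T$. Thus
\[
\|P_{s+T}\|_\infty\le\max\big(M_1,\ \|P_s\|_\infty e^{W_s}\big).
\]

It suffices to treat large $k$. Consider the times $s\ge0$ congruent to $N-k$ modulo $T$. Set $\xi_s=0$ at the first of them, and $\xi_{s+T}=\max(0,\xi_s+W_s)$ thereafter. At these times $\|P_s\|_\infty\le M_1e^{\xi_s}$, and the same bound holds for $P_{N-k,s}$ when $s\ge N-k$. The increments $W_s$ are i.i.d., bounded, and of negative mean. Since $\xi_s$ is a maximum of their backward partial sums, Hoeffding's inequality gives $\Pr(\xi_s>y)\le Ce^{-cy}$, uniformly in $s$.

Let $j=\lfloor k/T\rfloor$. Outside an event of probability $Ce^{-ck}$, we have $\xi_{N-k}\le\mu j/4$, and the next $j$ increments sum to at most $-\mu j/2$. The truncation at zero adds at most $\max|W_s|$ each time it acts. It must therefore act at least $ck$ times. So both beliefs are bounded by $M_1$ on at least $ck$ trials in $(N-k,N]$. By Eq.~(\ref{eq:step}), they are bounded by $e^{Ck}$ throughout $[N-k,N]$.

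Apply Lemma~\ref{lem:compare} with $G=\{m\ge e^{-A'k}\}$. For large $A'$, Eq.~(\ref{eq:reg}) allows $\delta=e^{-k}$. The floor gives $\ell_{N-k}\le Ck$. Hence $\ell_N\le Ck\,a_{M_1}^{ck}+Cke^{-k}$. Finally, $\|P_N-P_{N-k,N}\|_1\le e^{\ell_N}-1+2\delta$.
\end{proof}

\subsection{Misleading stretches and slow saturation: proof of Theorem~\ref{th:forget}}

By Lemma~\ref{lem:forget}, we may assume that the cost is saturating, and we must show that $\Lambda>0$. The next lemma gives parts (a) and (b), and the one after it gives part (c).

\begin{lemma}\label{lem:rare}
Let the cost be saturating. In the undistorted case with $d\le2$, and whenever $\kappa<2/d$, we have $\liminf_N N^{-1}\ln Z_{0,N}>0$ almost surely, and $\Lambda>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} We construct a positive martingale $Y_n$ with $Y_0=1$ such that
\begin{equation}\label{eq:mart}
Y_n\le CY_{n-1},\qquad \E Y_n^{1/2}\le e^{-cn},\qquad Z_{0,n}\ge c\,Y_n^{d/2}\ \text{ whenever }Y_n\ge1 .
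\end{equation}

In the undistorted case, pick $\theta_1\ne\theta_*$. Strict concavity gives $\E e^{X_1(\theta_1)/2}<1$. So $\E\sup_Ue^{X_1/2}<1$ for a small closed ball $U\subset\Theta$ around $\theta_1$. Take $Y_n=|U|^{-1}\int_Ue^{X_{0,n}}$. By Eq.~(\ref{eq:lower}), $Z_{0,n}\ge cY_n$, which suffices since $d\le2$.

If $\kappa<2/d$, there is a closed ball $U\subset\Theta$ such that $\underline X_n=\min_UX_n$ satisfies $b:=\E e^{2\underline X_1/d}>1$. Since $\E\underline X_1\le0$, this variable is not constant. Take $Y_n=\prod_{i\le n}b^{-1}e^{2\underline X_i/d}$. Strict concavity and Eq.~(\ref{eq:lower}) again give Eq.~(\ref{eq:mart}).

\emph{Step 2: one stretch.} For $H\ge2$, let $\sigma$ be the first $n$ with $Y_n\ge H$. Optional stopping gives
\[
1=\E Y_{\sigma\wedge n}\le CH\Pr(\sigma\le n)+H^{1/2}e^{-cn}.
\]
Hence there are constants $c_1,C_1$ such that, for all $H\ge2$,
\begin{equation}\label{eq:spike}
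\Pr\big(Z_{0,n}\ge c_1H^{d/2}\text{ for some }1\le n\le C_1\ln H\big)\ge c/H .
\end{equation}

\emph{Step 3: waiting for a stretch.} Cut time into blocks $(t_{j-1},t_j]$ of length $\lceil2C_1\ln(j+1)\rceil$, with $t_0=0$. Then $t_j\asymp j\ln(j+1)$. Say that block $j\ge2$ \emph{succeeds at level $a$} at a time $n$ of the block if
\[
Z_{t_{j-1},n}\ge c_1(at_j)^{d/2}.
\]
Different blocks succeed independently. By Eq.~(\ref{eq:spike}), the probability of success is at least $c/(at_j)$ provided $2\le at_j\le j^2$. At the time of a success, Eqs.~(\ref{eq:super}) and (\ref{eq:lower}) give $Z_{0,n}\ge c_2a^{d/2}$, with $c_2$ independent of $a$ and $j$.

Fix $a$ with $c_2a^{d/2}\ge e$, and let $k$ be large. Examine blocks $2,\dots,k$ at level $a$, and then blocks $k+1,\dots,2k$ at level $(\ln k)^{-2}$. Let $\tau$ be the time of the first success, or $t_{2k}$ if there is none. This is a bounded stopping time.

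Since $\sum_{2\le j\le k}1/(j\ln j)\sim\ln\ln k$, the whole first group fails with probability at most $C(\ln k)^{-c}$. A success in the second group gives $\ln Z_{0,\tau}\ge-C\ln\ln k$. Each block of that group succeeds with probability at least $c(\ln k)/k$, so all of them fail with probability at most $k^{-c}$. Even then $\ln Z_{0,\tau}\ge-C\ln k$, by Eq.~(\ref{eq:lower}). Therefore
\[
\E\ln Z_{0,\tau}\ge1-C(\ln k)^{-c}\ln\ln k-Ck^{-c}\ln k,
\]
which is positive for large $k$.

\emph{Step 4: repetition.} Restart the same rule at $\tau$, and so on. The resulting pieces are i.i.d.\ and of bounded length. By Eqs.~(\ref{eq:super}) and (\ref{eq:step}) and the law of large numbers, $\liminf N^{-1}\ln Z_{0,N}\ge\E\ln Z_{0,\tau}/\E\tau>0$ almost surely. As $N^{-1}\ln Z_{0,N}$ is bounded, Fatou's lemma gives $\Lambda>0$.
\end{proof}

\begin{lemma}\label{lem:integral}
Let the cost be saturating, and put $K=-\E X_1\ge0$. If $\Lambda=0$, then
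\begin{equation}\label{eq:test}
\int_0^\infty\big|\{\theta:2K(\theta)<\lambda\psi(u)\}\big|\,\D u\le2 .
\end{equation}
Consequently, $\Lambda=0$ implies $\int_1^\infty\psi^{d/2}<\infty$; and $\Lambda>0$ for all large $\lambda$.
\end{lemma}

\begin{proof}
Use the trajectory started from $f$. We have $\E\ln Z_{0,N}\le0$ by Eq.~(\ref{eq:Lambda}). Eq.~(\ref{eq:rec}) and Jensen's inequality then give
\[
\lambda\sum_{n\le N}\E\psi(P_n(\theta))\le NK(\theta)+\ln\E P_N(\theta)-\ln f(\theta).
\]
The function $\sum_NN^{-2}\E P_N$ is integrable, so $\limsup N^{-1}\ln\E P_N(\theta)\le0$ for almost every $\theta$. For such $\theta$, and for $u$ with $\lambda\psi(u)>2K(\theta)$, Markov's inequality gives
\[
\liminf_{N\to\infty}\frac1N\sum_{n\le N}\Pr(P_n(\theta)>u)\ge\frac12 .
\]
The integral of this average over $(\theta,u)$ equals $1$. Fatou's lemma proves Eq.~(\ref{eq:test}). The first consequence follows from $K(\theta)\le C|\theta-\theta_*|^2$ on $G_0$. For the second, the left side of Eq.~(\ref{eq:test}) tends to infinity with $\lambda$.
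\end{proof}

\subsection{Zero growth rate and variability: proof of Theorem~\ref{th:threshold}}

\begin{lemma}\label{lem:zero}
If the cost is saturating and $\Lambda=0$, then Eq.~(\ref{eq:logN}) holds and Eq.~(\ref{eq:forget}) fails.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rare} gives $\kappa\ge2/d$. Lemma~\ref{lem:integral} and the monotonicity of $\psi$ give $\psi(u)\le Cu^{-2/d}$ for $u\ge1$.

For fixed $\theta$, we thus have $\Pr(X_{s,t}(\theta)>y)\le e^{-y/d}$. If $t\le N$, the function $X_{s,t}$ is determined by a vector of counts with at most $(N+1)^{\#\mathcal X}$ values. For each value with $\sup X_{s,t}>y$, choose a point at which $X_{s,t}>y$; this shows that the value has probability at most $e^{-y/d}$. Hence, with probability at least $1-1/N$,
\begin{equation}\label{eq:good}
\sup_\theta X_{s,t}(\theta)\le C\ln N\qquad\text{for all }0\le s<t\le N .
\end{equation}

Work on this event, with $N$ large, and consider either of the trajectories started from $1$ and from $f$ at time $0$. Given $\theta$ and $n\le N$, let $s\le n$ be the last time with $P_s(\theta)\le N^{d/2}$. If $s<n$, Eqs.~(\ref{eq:rec}), (\ref{eq:super}) and (\ref{eq:lower}) give
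\[
P_n(\theta)\le N^{d/2}\exp\big(X_{s,n}(\theta)+\lambda N\psi(N^{d/2})\big)/Z_{s,n}\le N^C .
\]
So both beliefs are bounded by $N^C$ up to time $N$. Apply Lemma~\ref{lem:compare} with $G=\{m\ge N^{-A'}\}$, taking $A'$ large enough to allow $\delta=1/N$. As $J_0\subset[0,C\ln N]$, the subject's trajectory satisfies $\ln Z_N\le\ln Z_{0,N}+C\ln N$.

Off the event (\ref{eq:good}), the quantities $\ln Z_N$, $\ln Z_{0,N}$ and $\ln P_N(\theta_*)$ are $O(N)$. Since $X_n(\theta_*)=0$ and $\E\ln Z_{0,N}\le0$, we conclude that
\[
\lambda\sum_{n\le N}\E\psi(P_n(\theta_*))=\E\ln Z_N+\E\ln P_N(\theta_*)\le C\ln N .
\]
This proves Eq.~(\ref{eq:logN}).

Now suppose that Eq.~(\ref{eq:forget}) holds, and extend the observations to negative times. The map $\ln\circ\,\Phi^{-1}$ is $1$-Lipschitz. By Eq.~(\ref{eq:rec}), $\ln P_{-k,0}$ is therefore $Ck$-Lipschitz on $G_0$. If $\ln P_{-k,0}$ and $\ln P_{-k-1,0}$ differ by at least $k^{-2}$ at $\theta_*$, they differ by at least $k^{-2}/2$ on a ball of radius $ck^{-3}$. By the floor, the two densities are then at $L^1$ distance at least $ck^{-2-3d}$. These events have summable probabilities, so $P_{-k,0}(\theta_*)$ converges almost surely to a finite limit. It has the same law as $P_k(\theta_*)$, which contradicts Eq.~(\ref{eq:logN}).
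\end{proof}

\paragraph{Parts (a) and (b).} For a non-saturating cost, Lemma~\ref{lem:forget} gives $\lambda_c=0$. For a saturating cost, Lemmas~\ref{lem:forget} and \ref{lem:zero} show that exponential forgetting is equivalent to $\Lambda>0$, whichever floor is used. Fix a common floor on a compact interval of values of $\lambda$. Each $\E\ln Z_{0,n}$ is nondecreasing in $\lambda$ by Lemma~\ref{lem:basic}. It is continuous in $\lambda$ by bounded convergence and the strict monotonicity of the equation defining $Z$. By Eq.~(\ref{eq:Lambda}), the set $\{\lambda:\Lambda>0\}$ is open and contains all values above any of its elements. It is nonempty by Lemma~\ref{lem:integral}, so it equals $(\lambda_c,\infty)$ with $\lambda_c<\infty$. Lemmas~\ref{lem:forget} and \ref{lem:zero} give (a) and (b).

\paragraph{Part (c).} Choose outcomes $x,x'$ for which $D(\theta)=\ln[L(x|\theta)/L(x'|\theta)]$ is not constant. Put $S=\varsigma(D)$, where $\varsigma(y)=1/(1+e^{-y})$. Given the past, let $P$ and $P'$ be the beliefs that would follow $x$ and $x'$. By Eq.~(\ref{eq:rec}), $\Phi(P)-\Phi(P')=D-t$ for some number $t$. Hence
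\[
\int S\,(P-P')=\int\big(\varsigma(D)-\varsigma(t)\big)(P-P')
\]
has a nonnegative integrand on the right. Fix two closed balls in $\Theta$ on which $D$ has disjoint ranges. On one of them $|D-t|\ge c$, and so $|\varsigma(D)-\varsigma(t)|\ge c$. On half of that ball, $P$ and $P'$ lie in a fixed compact subinterval of $(0,\infty)$, and there $|P-P'|\ge c$. So the integral is at least a constant $\delta>0$.

At every trial, then, $\int SP_N$ moves by at least $\delta/2$ with conditional probability bounded away from zero. This happens infinitely often, almost surely. \qed

\subsection{Moment bounds: proof of Theorem~\ref{th:retain}}

In this subsection the constants do not depend on $\lambda$. Put $B_{s,t}=\int e^{X_{s,t}}$ and $w_N=B_{0,N}/Z_N$. Since $\psi>0$, Eq.~(\ref{eq:rec}) gives $R_N\ge e^{X_{0,N}}$, that is, $P_N\ge w_N\Pi_N$. This is the decomposition in Eq.~(\ref{eq:mixture}). Fix $\gamma$ as in the theorem, and let $\beta=\gamma d/2>1$.

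\paragraph{Decay of the evidence.} We claim that
\begin{equation}\label{eq:rho}
\rho(\theta):=\E e^{\gamma X_1(\theta)}\le e^{-c|\theta-\theta_*|^2}.
\end{equation}
Take $\gamma'\in(\gamma,\kappa)$ and $t=\gamma/\gamma'$. For all real $y$, we have $1-t+te^{\gamma'y}-e^{\gamma y}\ge c\min(y^2,1)$. Thus $1-\rho(\theta)\ge c\,\E\min(X_1(\theta)^2,1)$. For $\theta\neq\theta_*$, the numbers $\ln[L(x|\theta)/L(x|\theta_*)]$ take both signs, and one of them has modulus at least $c|\theta-\theta_*|$. So the values of $X_1(\theta)$ span an interval of at least that length. The claim follows, as $\Theta$ is bounded.

\paragraph{A renewal inequality.} Define
\[
\eta=\sup_{u>0}u^\gamma\big(1-e^{-\gamma\lambda\psi(u)}\big).
\]
For every $u_0>0$, we have $\eta\le u_0^\gamma+\gamma\lambda\sup_{u\ge u_0}u^\gamma\psi(u)$. Hence $\eta\to0$ as $\lambda\to0$. Eq.~(\ref{eq:rec}) gives $R_n^\gamma\le e^{\gamma X_n}R_{n-1}^\gamma+\eta Z_n^\gamma$, and therefore
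\begin{equation}\label{eq:renewal}
R_n^\gamma\le e^{\gamma X_{0,n}}+\eta\sum_{s=1}^nZ_s^\gamma\,e^{\gamma X_{s,n}} .
\end{equation}
Here $Z_s$ is independent of $X_{s,n}$. Let $F_N=\max_{1\le n\le N}n^\beta\,\E Z_n^\gamma$, which is finite.

\paragraph{The case $\gamma<1$.} We first show that
\begin{equation}\label{eq:frac}
\E B_{0,n}^\gamma\le C(1+n)^{-\beta}.
\end{equation}
Divide a fixed closed cube in $\Theta$, centered at $\theta_*$, into equal cubes of side $\asymp n^{-1/2}$. The Hessian of $X_{0,n}$ is $O(n)$, so on each small cube $X_{0,n}$ exceeds its maximum over the vertices by at most $C$. By subadditivity of $y\mapsto y^\gamma$ and Eq.~(\ref{eq:rho}), the cube contributes at most
\[
Cn^{-\beta}\sum_{\text{vertices }\theta}e^{-cn|\theta-\theta_*|^2}\le Cn^{-\beta}.
\]
By Eq.~(\ref{eq:rho}) and continuity on the closure, the rest of $\Theta$ is covered by finitely many sets $U$ with $\E\sup_Ue^{\gamma X_1}<1$. They contribute $O(e^{-cn})$. This proves Eq.~(\ref{eq:frac}).

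Take the norm of Eq.~(\ref{eq:renewal}) in $L^{1/\gamma}(\Theta)$. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
Z_n^\gamma\le B_{0,n}^\gamma+\eta\sum_{s=1}^nZ_s^\gamma B_{s,n}^\gamma .
\end{equation}
Since $\beta>1$, we have $\sum_{s\le n}s^{-\beta}(1+n-s)^{-\beta}\le Cn^{-\beta}$. So $\E(Z_n^\gamma-B_{0,n}^\gamma)\le C\eta F_Nn^{-\beta}$ for $n\le N$, and $F_N\le C+C\eta F_N$. For small $\eta$ it follows that $F_N\le2C$ for all $N$. Eq.~(\ref{eq:occam}) gives $B_{0,n}^\gamma\ge cn^{-\beta}$ for every sequence of observations. Hence
\[
\E(w_n^{-\gamma}-1)\le C\eta\qquad\text{for all }n.
\]

\paragraph{The case $\gamma\ge1$.} Write $\|\cdot\|_\gamma$ for the $L^\gamma$ norm over the observations, and $r=|\theta-\theta_*|$. Take the power $1/\gamma$ in Eq.~(\ref{eq:renewal}), separate the first term by subadditivity, and use Minkowski's integral inequality. For $n\le N$ this gives
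\[
\|Z_n-B_{0,n}\|_\gamma\le(\eta F_N)^{1/\gamma}\int\Big(\sum_{s=1}^ns^{-\beta}e^{-c(n-s)r^2}\Big)^{1/\gamma}\D\theta .
\]
Splitting at $s=n/2$ bounds the sum by $Ce^{-cnr^2/2}+Cn^{-\beta}r^{-2}$. As $2/\gamma<d$, the integral is at most $Cn^{-d/2}$. Also $\|B_{0,n}\|_\gamma\le\int\rho^{n/\gamma}\le Cn^{-d/2}$. Again $F_N$ is bounded for small $\eta$, and Eq.~(\ref{eq:occam}) gives $\|w_n^{-1}-1\|_\gamma\le C\eta^{1/\gamma}$ for all $n$.

\paragraph{Conclusion.} In both cases Eq.~(\ref{eq:mixture}) holds. The last assertion of the theorem follows from $\|P_N-\Pi_N\|_1\le2(1-w_N)$ and Jensen's inequality. For small $\lambda$, $\E Z_{0,n}^\gamma\le\E Z_n^\gamma$ is bounded in $n$. So $\Lambda=0$, and $\lambda_c>0$. \qed

\medskip
If $X_n$ is replaced by its mean $-K$ in the undistorted case, Eq.~(\ref{eq:occam}) still holds, and Eq.~(\ref{eq:rho}) holds for every $\gamma>0$ by Pinsker's inequality. The argument then gives Eq.~(\ref{eq:mixture}) for all $\gamma\in(2/d,\alpha)$, as stated in the Results.

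\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:coin}.} Let $V$ be $\nu\ge0$ times the binary entropy. In terms of the log-odds $y$ of $\theta$, we have $X_1=x_1(y-y_*)-\Gamma(y)+\Gamma(y_*)$, where $x_1\in\{0,1\}$ and $\Gamma(y)=\ln(1+e^y)+V(\varsigma(y))$. Write $q=\theta_*$. The first-order condition $\Gamma'(y_*)=p$ reads $q-p=\nu y_*q(1-q)$. It follows that
\[
\Gamma''(y_*)=(1-\nu)q(1-q)+(q-p)(2q-1)\le p(1-p)+(q-p)^2 .
\]
By symmetry we may assume $p\ge1/2$ and $q\ge1/2$. Then $0\le q-p<1-p\le p$, so $\Gamma''(y_*)<2p(1-p)$. Near $y_*$,
\[
\ln\E e^{\gamma X_1}=\tfrac{\gamma}{2}\big(\gamma p(1-p)-\Gamma''(y_*)+o(1)\big)(y-y_*)^2 .
\]
Hence $\kappa\le\Gamma''(y_*)/[p(1-p)]<2$, and Theorem~\ref{th:forget}(b) applies. \qed

\paragraph{Corollary~\ref{cor:power}.} Here $\kappa=1$. Theorem~\ref{th:retain} gives one implication, and parts (a) and (c) of Theorem~\ref{th:forget} give the other. \qed

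\paragraph{Corollary~\ref{cor:change}.} The observer's belief about the parameter at trial $n+1$ is $R_n/Z_n$, where
\[
R_0=1,\qquad R_n=e^{X_n}R_{n-1}+hZ_n,\qquad Z_n=\int R_n=\frac1{1-h}\int e^{X_n}R_{n-1}.
\]
The likelihood of the data under her model, divided by their true likelihood, is $(1-h)^NZ_N$. So $w_N=B_{0,N}/Z_N$.

This recursion is homogeneous and order-preserving. It has the floor $f\equiv h$, its ratios $Z_n/Z_{n-1}$ are bounded above and below, and $R_n\ge e^{X_n}R_{n-1}$. Thus Eqs.~(\ref{eq:super}) and (\ref{eq:lower}) hold, and the proof of Lemma~\ref{lem:rare} uses nothing else about the update. For $d\le2$ we get $\liminf N^{-1}\ln Z_N>0$ almost surely. With Eq.~(\ref{eq:ulln}), this shows that $w_N$ decays exponentially.

For $d\ge3$, take $\gamma\in(2/d,1)$. The identity $Z_n=B_{0,n}+h\sum_{s=1}^nZ_sB_{s,n}$ implies Eq.~(\ref{eq:mink}) with $\eta=h^\gamma$. Hence $\E(w_N^{-\gamma}-1)\le Ch^\gamma$ for small $h$ and all $N$. \qed

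\end{document}
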